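# On Linear Representations Learned from the Full Next-Token Loss in Minimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. traced linear concept representations to the implicit bias of gradient descent. Their theorem treats one concept, an exponential surrogate loss and an orthogonal initialization. We prove its conclusion for the next-token cross-entropy itself. Take $m$ uniformly distributed binary concepts, representation dimension $m$, and almost any distribution of masks, with all $3^m$ contexts allowed. Gradient descent from a small random initialization then represents every concept linearly, along the same direction in the embedding and unembedding spaces, and makes distinct concepts orthogonal. After $k$ steps, cosines are $1-O(1/\log^2k)$ within a concept and $O(1/\log k)$ across concepts. We also show that the original theorem holds for almost every initialization, in every dimension.

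## 1 Introduction

Why do language models encode concepts as directions? Jiang, Rajendran, Ravikumar, Aragam and Veitch [JRRAV24] made this question precise in a model where tokens are binary concept vectors and contexts reveal some of their coordinates. Their main theorem ("Gradient descent aligns representations") says that the steering vectors of a concept become parallel during training.

That theorem is much narrower than the phenomenon in their simulations. It concerns one concept and two contexts. It replaces cross-entropy by a sum of exponentials, and it needs mutually orthogonal initial vectors of equal norm, which for all counterfactual pairs requires dimension above $2^{m-1}$. The simulations train all concepts and contexts with cross-entropy in dimension $m$. Later theory for cross-entropy describes regularized minimizers in dimension at least the vocabulary size [ZBVT24], or gradient flow with one-hot labels from an exactly diagonal initialization [GKT25].

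This paper analyzes gradient descent on the full loss in dimension $m$. It is organized as follows.

1. Section 2 recalls the model.
2. Section 3.1 removes the initialization assumption from the theorem of [JRRAV24], as its authors expected to be possible.
3. Section 3.2 gives the main result, Theorem 5: the full loss produces linear, matched representations of all concepts from a small random initialization.
4. Section 4 deduces orthogonality.

## 2 Problem setting

### 2.1 Latent conditional model

**Tokens and contexts.** We use the model of [JRRAV24], writing concept values as $\pm1$ and "unknown" as $0$. Tokens are vectors $c\in\mathcal C=\{\pm1\}^m$ with a positive law $p$. A context $d\in\{-1,0,1\}^m$ reveals the set $S(d)=\{i:d_i\ne0\}$, called its mask. Let $\mathcal C_d$ be the set of tokens agreeing with $d$ on $S(d)$. The target $p(\cdot|d)$ is $p$ conditioned on $\mathcal C_d$.

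**Masks.** Masks are drawn from a law $\mu$, independently of the token. Throughout, $\mu(\{i\})>0$ for every $i$. The training contexts are $\widehat{\mathcal D}=\{d:\mu(S(d))>0\}$, and $d$ has probability $\pi(d)=\mu(S(d))\,p(\mathcal C_d)$.

### 2.2 Next token prediction

The unembeddings $g(c)\in\mathbb R^n$ and embeddings $f(d)\in\mathbb R^n$ are the rows of matrices $G$ and $F$, which we stack into one matrix $\theta$. The model predicts $\hat p(c|d)\propto\exp(f(d)^Tg(c))$. Up to an additive constant, its cross-entropy is
$$L(\theta)=\sum_{d\in\widehat{\mathcal D}}\pi(d)\,\mathrm{KL}\big(p(\cdot|d)\,\|\,\hat p(\cdot|d)\big).$$
The Hessian is $O(1+\|\theta\|^2)$, and we scale the step size accordingly:
$$\theta_{k+1}=\theta_k-\eta_k\nabla L(\theta_k),\qquad \eta_k=\frac{\eta}{1+\|\theta_k\|^2}.\tag{2.1}$$

Put $R(c,d)=\pi(d)\big(p(c|d)-\hat p(c|d)\big)$ and $\mathcal R(\theta)=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}$. Then $-\nabla L=\mathcal R\theta$ and $\|\mathcal R\|_{\rm op}\le2$. For $\delta=(\delta G;\delta F)$,
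$$\langle\delta,\nabla^2L\,\delta\rangle=-\langle\delta,\mathcal R\delta\rangle+\sum_d\pi(d)\operatorname{Var}_{c\sim\hat p(\cdot|d)}\big[\delta g(c)^Tf(d)+g(c)^T\delta f(d)\big].\tag{2.2}$$

The columns of $R$ sum to zero. Hence the mean row of $G$ never changes, and subtracting it affects neither predictions nor gradients. We subtract it once and for all, so that $\sum_cg(c)=0$.

**Notation.** Matrix norms are Frobenius unless marked otherwise. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when both directions hold. The vector $\mathbf 1_i$ is the $i$th coordinate vector.

## 3 Linearity

The *steering vectors* of concept $i$ are the differences $g(c_{(i\to1)})-g(c_{(i\to-1)})$ for $c\in\mathcal C$, and $f(d_{(i\to1)})-f(d_{(i\to-1)})$ for $d\in\widehat{\mathcal D}$ with $d_i\neq0$. The subscript $(i\to\pm1)$ resets coordinate $i$. The representation is linear and matched when all of these point in one direction.

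We will prove a more precise property. Let $N_i$ count the training contexts that reveal $i$. Define $a_i,b_i>0$ by $2a_ib_i=1$ and $2^ma_i^2=N_ib_i^2$. The *box* $\theta^\circ$ is the $m$-dimensional representation
$$g^\circ(c)=(a_ic_i)_{i\le m},\qquad f^\circ(d)=(b_id_i)_{i\le m}.$$
Its logits are $Z^\circ(c,d)=c^Td/2$.

**Definition 1 (Convergence to the box).** A sequence $\theta_k$ *converges to the box* if $L(\theta_k)=O(1/k)$ and there are scales $r_k\gtrsim\sqrt{\log k}$ and orthonormal bases $(e_{i,k})_{i\le m}$ such that, for all $c$ and $d$,
$$g_k(c)=r_k\sum_ia_ic_ie_{i,k}+O(1/r_k),\qquad f_k(d)=r_k\sum_ib_id_ie_{i,k}+O(1/r_k).\tag{3.1}$$

In that case every steering vector of concept $i$ makes an angle $O(1/\log k)$ with $e_{i,k}$.

### 3.1 Linearity from the one-concept subproblem

The loss in the main theorem of [JRRAV24] has the form
$$L_{\rm sub}=\sum_{j\le J}\sum_{l\le K}\exp(-u_j^Tv_l),\qquad u_j,v_l\in\mathbb R^n.$$
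There $J=2$, $u_1=f(\mathbf 1_i)$, $u_2=-f(-\mathbf 1_i)$, and the variables $v_l$ are the unembedding steering vectors.

**Theorem 2 (Alignment from almost every initialization).** Fix $n,J,K\ge1$ and $M>0$, and run gradient descent on $L_{\rm sub}$ with a sufficiently small constant step size. For almost every initialization of norm at most $M$, any two of the vectors $u_j$, $v_l$, $\sum_ju_j$ have cosine $1-O(1/\log k)$ after $k$ steps. The same holds for every non-critical initialization of norm at most $M$ with $L_{\rm sub}\le JK$.

The last sentence covers the initialization of [JRRAV24]. The proof is in Appendix A.

### 3.2 Linearity from the full objective

The subproblem only pushes some probabilities to zero. The full loss must also keep the odds within each $\mathcal C_d$ correct while the vectors diverge, and it couples all concepts. We treat early and late training separately.

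Early training is governed by the rates
$$\sigma_i=\Big(\sum_{S\ni i}2^{-m-|S|}\mu(S)^2\Big)^{1/2}.$$

**Assumption 1.** The law $p$ is uniform, and $\sigma_1,\dots,\sigma_m$ are distinct.

Ties between the rates are nontrivial polynomial conditions, so they occur only for a null set of mask laws. For example, suppose concepts are revealed independently with distinct probabilities $\varrho_i\in(0,1)$. Then all $3^m$ contexts occur, and the numbers $\sigma_i^2\propto\varrho_i^2/(\varrho_i^2+2(1-\varrho_i)^2)$ are distinct.

**Theorem 3 (Concepts are learned one at a time).** Under Assumption 1, let $n\ge m$. For almost every matrix $\Xi$ there are orthonormal vectors $e_1,\dots,e_m$ with the following property. For each $s>0$ outside $\{1/\sigma_i\}_i$ there is $\kappa>0$ such that, for all small $\alpha$, gradient flow from $\alpha\Xi$ satisfies at time $s\log(1/\alpha)$:

- if $s>1/\sigma_i$, every steering vector of concept $i$ has cosine at least $1-\alpha^\kappa$ with $e_i$;
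- if $s<1/\sigma_i$, every steering vector of concept $i$ has norm at most $\alpha^\kappa$.

A nonlinear feature such as $c_1c_2$ may initially grow faster than a rarely revealed concept. However, it grows more slowly than both $c_1$ and $c_2$, and its growth rate vanishes once these are learned. Appendix B turns this into a proof.

Late training needs no symmetry. Let $\omega=\|\theta^\circ\|^2$, and let $D(\theta)$ be the distance from $\theta$ to $\{r\theta^\circ O:r\ge0,\ O\in\mathrm O(m)\}$.

**Theorem 4 (The box is attracting).** Let $n=m$, let $p$ be any positive law, and use the prediction $\hat p(c|d)\propto p(c)\exp(f(d)^Tg(c))$. There are $\varepsilon_*,\eta_*>0$ such that (2.1) converges to the box whenever $0<\eta\le\eta_*$ and the initial point satisfies
$$L<\varepsilon_*,\qquad D<\varepsilon_*\|\theta\|,\qquad \frac{\|\theta\|^2}{\omega}<(1+\varepsilon_*)\log\frac1L,\qquad\|G^TG-F^TF\|<\tfrac12.\tag{3.2}$$
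These conditions define an open set containing $r\theta^\circ$ for all large $r$.

For uniform $p$, this is the prediction of Section 2.2. For other laws it has a fixed output bias $\log p$. The proof, in Appendix C, shows that bending the box costs margin at first order. The two stages combine to give our main result.

**Theorem 5 (Gradient descent on the full loss aligns all representations).** Under Assumption 1, let $n=m$. For almost every $\Xi$, all sufficiently small $\alpha>0$, and all sufficiently small $\eta>0$ (depending on $\Xi$ and $\alpha$), gradient descent (2.1) from $\alpha\Xi$ converges to the box. In particular, any two steering vectors $\Delta,\Delta'$ of the same concept, taken from either space, satisfy
$$\cos(\Delta_k,\Delta'_k)=1-O(1/\log^2k).$$

A Gaussian $\Xi$ qualifies with probability one. The proof is in Appendix D.

**Remark 6 (The role of dimension).** In dimension at least $2^m$, the regularization path minimizes the nuclear norm among logit matrices that are constant on each $\mathcal C_d$ and lower by at least one outside it [ZBVT24]. Theorem 5 reaches a different limit. With all contexts present and $m\ge2$, the matrix
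$$Z^\circ+\tfrac\lambda2\,\mathbb 1[d_1d_2\ne0]\,(c_1d_1c_2d_2-c_1d_1-c_2d_2)$$
is feasible for $0\le\lambda\le\frac12$. Expanding it in characters of $c$ gives its singular value decomposition. The right derivative of its nuclear norm at $\lambda=0$ is a positive multiple of $\sqrt{2/3}-4/3<0$. So $Z^\circ$ does not solve that program.

**Remark 7 (Scope).** Convergence from a small random initialization is proved only under Assumption 1 and for $n=m$. For non-uniform $p$ or tied rates we have the local Theorem 4. For $n>m$ we have the finite-time Theorem 3. Constants depend on $m$ and on the data, and those in the rates also depend on the initialization and step size.

## 4 Orthogonality

Jiang et al. derive orthogonality for concepts separated in the latent graph, assuming exactly fitted probabilities and matched representations. Here it follows from training.

**Corollary 8.** In the setting of Theorem 4 or Theorem 5, steering vectors of distinct concepts, taken from either space, have cosine $O(1/\log k)$.

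*Proof.* By (3.1), they lie within angle $O(1/\log k)$ of two orthogonal vectors. ∎

No dimension below $m$ admits this conclusion, so the dimension in Theorem 5 is minimal.

## 5 Literature review

**Linear representations.** The model, the question and the closest theorem are from [JRRAV24]. Korchinski et al. [KKBW25] obtain linear analogies from the spectrum of a co-occurrence matrix built from binary attributes. Uselis et al. [UDO26] show that linearity and orthogonality are necessary for a form of compositional generalization. Yang et al. [YSL26] study how a continuous measure of linearity evolves during training.

**Geometry of representations.** Treating in-support and off-support logits separately goes back to Thrampoulidis [Thr24], for fixed embeddings, and to [ZBVT24]. Zhao and Thrampoulidis [ZT25] prove sequential learning for the square loss and leave cross-entropy open. Garrod et al. [GKT25] observed that Hadamard characters diagonalize the softmax. Our reference trajectories use that idea, and we then control the distance from a generic trajectory to them.

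**Implicit bias.** Stepwise learning from small initialization is familiar in linear networks and matrix factorization [SMG14, LLL21]. Conservation of $G^TG-F^TF$ is standard [DHL18], and Ji and Telgarsky [JT19] use it to align layers. The potential in Appendix C is an additive variant of the smoothed margin of Lyu and Li [LL20].

## 6 Conclusion

For uniform concepts and generic masks, gradient descent on the actual next-token loss produces linear, matched and orthogonal representations in dimension $m$. The main remaining question is convergence from random initialization when the concepts are dependent.

## A Linearity from the subproblem: Proof of Theorem 2

Write $L=L_{\rm sub}$, and let $\theta$ list all the variables. Let $\bar u,\bar v$ be the means, and put
$$W=\sum_j\|u_j-\bar u\|^2+\sum_l\|v_l-\bar v\|^2,\qquad B=\sum_ju_ju_j^T-\sum_lv_lv_l^T.$$
Convexity in $v$ and Jensen's inequality give
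$$\sum_l\langle\nabla_{v_l}L,\,v_l-\bar v\rangle\ \ge\ L(u,v)-L(u,(\bar v,\dots,\bar v))\ \ge\ 0,\tag{A.1}$$
and likewise for $u$. So a step of size $\eta$ increases $W$ by at most $\eta^2\|\nabla L\|^2$. It changes $B$ by at most the same amount, because the first-order terms cancel.

**An invariant region.** Let
$$\Omega=\{W\le M^2+1,\ \|B\|\le M^2+1,\ L\le JKe^{M^2}\}.$$
Put $x=\sqrt J\bar u$ and $w=\sqrt K\bar v$. On $\Omega$,
$$\|x-w\|\,\|x+w\|\le\sqrt2\,\|xx^T-ww^T\|=O(1).$$
Since $L\ge JKe^{-\bar u^T\bar v}$, we also have $\|x-w\|^2\le\|x+w\|^2+O(1)$. Hence $x-w=O(1)$. Within distance one of $\Omega$, therefore,
$$u_j=\frac w{\sqrt J}+O(1),\qquad v_l=\frac w{\sqrt K}+O(1),\qquad u_j^Tv_l=\frac{\|w\|^2}{\sqrt{JK}}+O(1+\|w\|).\tag{A.2}$$
In particular $\nabla L$ and $\nabla^2L$ are bounded there. For small $\eta$, a step from $\Omega$ thus satisfies $L_{k+1}\le L_k-\frac\eta2\|\nabla L_k\|^2$. This gives $\sum\eta^2\|\nabla L_k\|^2\le2\eta L_0\le1$, and by induction all iterates lie in $\Omega$.

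**Escaping trajectories.** By (A.2) there is $M'\ge M$ such that, on $\Omega\cap\{\|\theta\|\ge M'\}$,
$$-\langle\nabla L,\theta\rangle=2\sum_{j,l}u_j^Tv_l\,e^{-u_j^Tv_l}\gtrsim\|\theta\|^2L.$$
Once the iterates enter this set, their norm increases and $\|\nabla L\|\gtrsim L$. Then $L_k=O(1/k)$, so $\|w_k\|^2\gtrsim\log k$. By (A.2), each vector in the theorem makes an angle $O(1/\|w_k\|)$ with $w_k$, which proves the claim.

**Bounded trajectories.** Otherwise the iterates stay in the ball of radius $M'$. A bounded gradient descent sequence for an analytic function that satisfies the above descent inequality converges [AMA05]. Its limit is a critical point.

At a critical point, equality holds in (A.1) and in its analogue for $u$, so all $u_j^Tv_l$ are equal. Vanishing of the gradient then gives $\bar u=\bar v=0$. Hence all $u_j^Tv_l=0$ and $L=JK$. A non-critical start with $L\le JK$ has $L<JK$ after one step, so it must escape.

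Finally, add $sa$ to every $u_j$ and $sb$ to every $v_l$ at a critical point. The coefficient of $s^2$ in $L$ is
$$\tfrac12\sum_{j,l}(a^Tv_l+u_j^Tb)^2-JK\,a^Tb.$$
The two families are mutually orthogonal, so one of them, say the $v_l$, does not span $\mathbb R^n$. Take a unit vector $a$ orthogonal to it and $b=\lambda a$ with small $\lambda>0$. The coefficient is then negative, so every critical point is a strict saddle.

For a $C^2$ function with Hessian norm at most $H$ and step size below $1/H$, the initial points converging to strict saddles form a null set [Lee+17]. Apply this to a compactly supported smooth function equal to $L$ on the ball of radius $M'+1$. ∎

## B Early training: Proof of Theorem 3

Order the concepts so that $\sigma_1>\dots>\sigma_m$. Put $\Lambda=\log(1/\alpha)$, $s_j=1/\sigma_j$, $s_0=0$ and $s_{m+1}=\infty$. Let $\theta(t)$ be the gradient flow from $\alpha\Xi$. Constants do not depend on $\alpha$, and $\tilde O(x)$ denotes a quantity of norm at most $\alpha^{-o(1)}x$ as $\alpha\to0$. Masks $S$ range over the support of $\mu$.

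### B.1 Reference trajectories

For $T\subseteq[m]$ let $\chi_T(c)=\prod_{i\in T}c_i$. Define vectors indexed by the rows of $\theta$:

- $y_T$ equals $2^{-m/2}\chi_T(c)$ on tokens and zero on contexts;
- for $S\supseteq T$, $y_{T,S}$ equals $2^{-|S|/2}\chi_T(d)$ on contexts with mask $S$ and zero elsewhere.

These vectors form an orthonormal basis. Let $\mathcal H_T$ be the span of $y_T$ and the $y_{T,S}$. We abbreviate $T=\{i\}$ to $i$. Put
$$\gamma_S=2^{-(m+|S|)/2},\qquad w_S=\mu(S)\gamma_S,\qquad\sigma_T^2=\sum_{S\supseteq T}w_S^2.$$

Consider a point $\sum_i\phi_ie_i^T$ with orthonormal $e_i$ and $\phi_i=A_iy_i+\sum_{S\ni i}B_{i,S}\,y_{i,S}\in\mathcal H_i$. Set $z_{i,S}=2\gamma_SA_iB_{i,S}$ and $\tau_{i,S}=\tanh(z_{i,S}/2)$. For a context with mask $S$,
$$\hat p(c|d)=2^{-m}\prod_{i\in S}(1+\tau_{i,S}c_id_i),\qquad p(c|d)=2^{-m}\prod_{i\in S}(1+c_id_i).$$
Expanding the products shows that $\mathcal R$ preserves each $\mathcal H_T$ and acts there as
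$$y_Th_T^T+h_Ty_T^T,\qquad h_T=\sum_{S\supseteq T}w_S\Big(1-\prod_{i\in T}\tau_{i,S}\Big)y_{T,S}.\tag{B.1}$$
This block has operator norm $\|h_T\|$. At the origin, the top eigenvalue on $\mathcal H_i$ is $\sigma_i$, with unit eigenvector
$$v_i=\tfrac1{\sqrt2}\Big(y_i+\sigma_i^{-1}\sum_{S\ni i}w_S\,y_{i,S}\Big).$$

For almost every $\Xi$, the vectors $\Xi^Tv_1,\dots,\Xi^Tv_m$ are linearly independent. Centering $G$ does not change them. Gram–Schmidt gives orthonormal $e_i$ and numbers $\xi_i>0$ with
$$\Xi^Tv_i\in\xi_ie_i+\operatorname{span}(e_1,\dots,e_{i-1}).$$
Let $\phi_i(t)\in\mathcal H_i$ be the gradient flow for $n=1$ started at $\alpha\xi_iv_i$. By (B.1), each
$$\theta^j(t)=\sum_{i\le j}\phi_i(t)e_i^T,\qquad0\le j\le m,$$
is an exact gradient flow trajectory.

**Lemma 9.** Define $t_i$ by $\alpha\xi_ie^{\sigma_it_i}=1$.

(a) $\|\phi_i(t)\|\le e^{\sigma_i(t-t_i)}$ and $\phi_i(t)=e^{\sigma_i(t-t_i)}v_i+O(e^{3\sigma_i(t-t_i)})$.

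(b) The coordinates $A_i,B_{i,S}$ are positive and increasing. For fixed $s>s_i$, at time $s\Lambda$,
$$z_{i,S}\sim\log\Lambda,\qquad2^{-m/2}A_i\sim a_i\sqrt{\log\Lambda},\qquad2^{-|S|/2}B_{i,S}\sim b_i\sqrt{\log\Lambda}.$$

*Proof.* Drop the index $i$ from the coordinates. They satisfy
$$\dot A=\sum_S\psi_SB_S,\qquad\dot B_S=\psi_SA,\qquad\psi_S=\frac{2w_S}{1+e^{z_S}}.$$
So they are positive and increasing, and the identity $A^2=\sum_SB_S^2$ is preserved. On $\mathcal H_i$, the operator $\mathcal R$ has norm at most $\sigma_i$ and differs from $\mathcal R(0)$ by $O(\|\phi_i\|^2)$. Variation of constants gives (a).

Apply (a) at $t_i$ and at a large constant time before $t_i$. This gives $A(t_i)\asymp1$ and $z_S(t_i)=O(1)$. For $t\ge t_i$ we then have $\dot z_S\ge2\gamma_S\psi_SA^2\gtrsim e^{-z_S}$, so $e^{z_S}\gtrsim t-t_i$.

For the upper bound put $\beta_S=\gamma_SB_S$, so that $z_S=2A\beta_S$. If $\beta_S-\beta_{S'}\ge1$, then $\dot\beta_S/\dot\beta_{S'}=O(e^{-2A})$. This ratio is below one once $A$ exceeds a constant, and until then all $\beta_S$ are bounded. Hence $\beta_S-\beta_{S'}=O(1)$ at all times.

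It follows that $A=O(1+\sqrt{z_S})$ and $z_S-z_{S'}=O(A)$. For every $\varepsilon\in(0,1)$,
$$\dot z_S\lesssim A^2\max_{S'}e^{-z_{S'}}\le C_\varepsilon e^{-(1-\varepsilon)z_S}.$$
Integrating from $t_i$ and using $s\Lambda-t_i\asymp\Lambda$, we obtain $z_S\sim\log\Lambda$. The other two limits follow from this, from $A^2=\sum_SB_S^2$, and from the definitions of $a_i,b_i$. ∎

On any interval $[0,s\Lambda]$ we thus have $\|\theta^j\|=O(\sqrt{\log\Lambda})$. The first three derivatives of $L$ grow at most polynomially, so they are $\tilde O(1)$ within distance one of $\theta^j$.

### B.2 Between two learning times

Fix $0\le j\le m$. Let $P$ be the projection onto $\bigoplus_{T\subseteq[j]}\mathcal H_T$, acting on each column, and let $Q=I-P$. Write $\sigma=\sigma_{j+1}$. When $j=m$, we have $Q=0$, and terms containing $\sigma$ are omitted.

**Lemma 10.** Fix $\kappa>0$ and $s_j<s'<s<\infty$. Suppose $\|\theta-\theta^j\|\le\alpha^\kappa$ on $[0,t_*]$, where $t_*\le s\Lambda$.

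(a) $\|Q\theta(t)\|=O(\alpha e^{\sigma t})$ on $[0,t_*]$.

(b) $P\theta(t)-\theta^j(t)=\tilde O\big(\|\theta(s'\Lambda)-\theta^j(s'\Lambda)\|+\alpha^2e^{2\sigma t}\big)$ on $[s'\Lambda,t_*]$.

(c) If $j<m$ and $t_*=s\Lambda$, then for some $\kappa'>0$,
$$Q\theta(t_*)=\alpha e^{\sigma t_*}\big(\xi_{j+1}v_{j+1}e_{j+1}^T+O(\alpha^{\kappa'})\big).$$

*Proof.* Flipping any of the concepts $j+1,\dots,m$ permutes the rows of $\theta$ and preserves $L$. The projection $P$ is the average of these permutations. So at any point fixed by $P$, we have $Q\nabla L=0$, and $\nabla^2L$ commutes with $P$. Put $H(t)=-\nabla^2L(\theta^j(t))$. By (2.2), $H\preceq\mathcal R(\theta^j)$.

(a) For $q=Q\theta$,
$$\dot q=-Q\big(\nabla L(\theta)-\nabla L(P\theta)\big)=Hq+\tilde O(\alpha^\kappa\|q\|).\tag{B.2}$$
By (B.1), $\mathcal R(\theta^j)=\mathcal R(0)$ on the range of $Q$. If $T$ contains some $l>j$, then $\sigma_T\le\sigma_l\le\sigma$. Since $w_{\{l\}}>0$, equality throughout forces $T=\{j+1\}$. Thus $\sigma$ is the top eigenvalue of $\mathcal R(0)$ on $\bigoplus_{T\not\subseteq[j]}\mathcal H_T$, and it is simple. Grönwall's inequality gives (a).

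(b) For $x=P\theta-\theta^j$, Taylor expansion at $P\theta$ gives
$$\dot x=-\big(\nabla L(P\theta)-\nabla L(\theta^j)\big)+\tilde O(\|q\|^2)=Hx+\tilde O(\alpha^\kappa\|x\|+\|q\|^2).$$
For $t\ge s'\Lambda$, Lemma 9 gives $\tau_{i,S}=1-o(1)$ for all $i\le j$. By (B.1), $H\preceq o(1)$ on the range of $P$. The Grönwall factor is therefore $e^{o(\Lambda)}=\alpha^{-o(1)}$, which gives (b).

(c) Let $\mathcal U=\{v_{j+1}e^T:e\perp e_1,\dots,e_j\}$. The variance term in (2.2) is a positive semidefinite form that vanishes on $\mathcal U$. Hence $H$ acts as $\sigma$ on $\mathcal U$, and it preserves the orthogonal complement $\mathcal U^\perp$ in the range of $Q$. We claim that $H\preceq\sigma-\zeta$ on $\mathcal U^\perp$ for $t\ge s'\Lambda$, with a constant $\zeta>0$.

For $i\le j$, the contexts $\pm\mathbf 1_i$ have embeddings $\pm be_i$ at $\theta^j$, where $b\to\infty$ as $\alpha\to0$. Their predictions are $2^{-m}(1\pm\tau c_i)$, with $\tau=\tau_{i,\{i\}}$. Under these laws $c_{j+1}$ is a uniform sign independent of $g(c)$. The variance in (2.2) is at least the squared covariance with $c_{j+1}$, which equals
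$$2^{-m}b^2\big(y_{j+1}^T\delta e_i\pm\tau\,y_{\{i,j+1\}}^T\delta e_i\big)^2.$$
Sum over the two signs. For small $\alpha$ and $\delta$ in the range of $Q$, we obtain
$$\langle\delta,H\delta\rangle\le\langle\delta,\mathcal R(0)\delta\rangle-\sum_{i\le j}(y_{j+1}^T\delta e_i)^2.$$

Complete $e_1,\dots,e_j$ to an orthonormal basis and consider the columns of $\delta$ in that basis. The first $j$ columns see the operator $\mathcal R(0)-y_{j+1}y_{j+1}^T$. On the range of $Q$ its top eigenvalue is below $\sigma$, because $y_{j+1}^Tv_{j+1}\ne0$. If $\delta\in\mathcal U^\perp$, the remaining columns are orthogonal to $v_{j+1}$. This proves the claim.

By (a) and (B.2), $\hat q=q/(\alpha e^{\sigma t})$ is bounded and has derivative $(H-\sigma)\hat q+\tilde O(\alpha^\kappa)$. Its component in $\mathcal U$ starts at $\xi_{j+1}v_{j+1}e_{j+1}^T$ and moves by $\tilde O(\alpha^\kappa)$. By the claim, its component in $\mathcal U^\perp$ at time $s\Lambda$ is $\tilde O(\alpha^{\zeta(s-s')}+\alpha^\kappa)$. ∎

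### B.3 Induction over concepts

**Proposition 11.** For $0\le j\le m$ and $0<s<s_{j+1}$, there is $\kappa>0$ such that $\|\theta-\theta^j\|\le\alpha^\kappa$ on $[0,s\Lambda]$ for all small $\alpha$.

*Proof.* For $j=0$, we have $\frac d{dt}\|\theta\|\le(\sigma_1+O(\|\theta\|^2))\|\theta\|$. This gives $\|\theta\|=O(\alpha^{1-s\sigma_1})$ on $[0,s\Lambda]$. Now assume the claim for $j-1$.

**Before concept $j$ is learned.** Fix $s'\in(s_{j-1},s_j)$, and let $\kappa_0$ be the exponent given by the hypothesis on $[0,s'\Lambda]$. Choose $0<\varepsilon<\kappa_0/2$ such that $s^-=(1-\varepsilon)s_j>s'$. The hypothesis also holds on $[0,s^-\Lambda]$, so Lemma 10 applies there with index $j-1$.

At time $t=s^-\Lambda$ we have $\alpha e^{\sigma_jt}=\alpha^\varepsilon$, and parts (b) and (c) give
$$\theta=\theta^{j-1}+\alpha^\varepsilon\xi_jv_je_j^T+\tilde O(\alpha^{2\varepsilon}+\alpha^{\varepsilon+\kappa'}).$$
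By Lemma 9(a), $\|\theta-\theta^j\|\le\alpha^{\varepsilon+3\nu}$ at this time, for some $\nu>0$. On all of $[0,s^-\Lambda]$ we have $\|\phi_j\|=O(\alpha^\varepsilon)$, so $\|\theta-\theta^j\|\le\alpha^{\kappa_1}$ there for some $\kappa_1>0$.

**While it is learned.** Decrease $\nu$ so that $s^+=(1+\nu)s_j<s_{j+1}$. On $[s^-\Lambda,s^+\Lambda]$, the blocks (B.1) of $\mathcal R(\theta^j)$ with $T\subseteq[j-1]$ are $o(1)$. The others have norm at most $\sigma_j$.

As long as $\|\theta-\theta^j\|\le\alpha^\nu$, this distance therefore grows at rate at most $\sigma_j+\tilde O(\alpha^\nu)$. The total growth factor is $O(\alpha^{-\varepsilon-\nu})$, so the distance stays $O(\alpha^{2\nu})$ on this interval.

**Afterwards.** It suffices to treat $s\in(s^+,s_{j+1})$. Choose $0<\kappa<\min(\kappa_1,\nu,1-s\sigma_{j+1})$. Suppose the distance first reaches $\alpha^\kappa$ at a time $t_*\le s\Lambda$. Then $t_*>s^+\Lambda$. Lemma 10(a,b), with $s'=s^+$, bounds the distance at $t_*$ by $\tilde O(\alpha^{2\nu}+\alpha^{1-s\sigma_{j+1}})$, a contradiction. For $j=m$, omit the terms containing $\sigma_{j+1}$. ∎

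*Proof of Theorem 3.* Choose $j$ with $s_j<s<s_{j+1}$. At $\theta^j(s\Lambda)$, the steering vectors of a concept $i>j$ vanish. Those of a concept $i\le j$ are positive multiples of $e_i$, with lengths tending to infinity by Lemma 9(b). Apply Proposition 11 and decrease $\kappa$. ∎

## C Late training: Proof of Theorem 4

Call a pair $(c,d)$ *supported* if $c\in\mathcal C_d$. Call it *adjacent* if $c$ disagrees with $d$ in exactly one revealed coordinate. Put $q_d(c)=p(c)/p(\mathcal C_d)$ for every token $c$. For a token-by-context matrix $Y$, define
$$[Y](c,d)=Y(c,d)-\sum_{c'\in\mathcal C_d}q_d(c')Y(c',d).$$
Then $\langle R,Y\rangle=\langle R,[Y]\rangle$, and $-[Z^\circ](c,d)$ is the number of disagreements. A superscript $(i)$ on a token or context flips coordinate $i$.

### C.1 Rigidity of the box

For $\delta=(\delta G;\delta F)$ put
$$Y=\delta G\,F^{\circ T}+G^\circ\delta F^T,\qquad B=\delta G^TG^\circ+G^{\circ T}\delta G-\delta F^TF^\circ-F^{\circ T}\delta F.$$

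**Lemma 12.** Suppose $\sum_c\delta g(c)=0$ and $\theta^{\circ T}\delta$ is symmetric with trace zero. Then
$$\|\delta\|\lesssim\max_{\rm supported}|[Y]|+\max_{\rm adjacent}[Y]_++\|B\|.$$

*Proof.* The right side is continuous and positively homogeneous. It suffices to show that $\delta=0$ when it vanishes. Using unweighted averages, set
$$X_i=\sum_{d:\,d_i\ne0}\Big(\operatorname*{avg}_{\mathcal C_d}Y(\cdot,d)-\operatorname*{avg}_{\mathcal C_{d^{(i)}}}Y(\cdot,d)\Big).$$
The term $G^\circ\delta F^T$ contributes
$$2a_i\sum_dd_i\,\delta f(d)_i=\frac{2a_i}{b_i}(F^{\circ T}\delta F)_{ii}.$$
After substituting $d\mapsto d^{(i)}$ in the second average, the term $\delta G\,F^{\circ T}$ contributes
$$2b_i\sum_dd_i\operatorname*{avg}_{c\in\mathcal C_d}\delta g(c)_i=2b_iN_i2^{-m}\sum_cc_i\,\delta g(c)_i=\frac{2a_i}{b_i}(G^{\circ T}\delta G)_{ii}.$$
Hence $\sum_i\frac{b_i}{2a_i}X_i=\operatorname{tr}(\theta^{\circ T}\delta)=0$.

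Since $Y(\cdot,d)$ is constant on $\mathcal C_d$, this sum is a positive combination of the numbers $-[Y](c,d)\ge0$ over all adjacent pairs. So $[Y]$ vanishes on adjacent pairs as well.

For $d=\mathbf 1_i$, every pair is supported or adjacent. Thus $b_i\,\delta g(c)_i+g^\circ(c)^T\delta f(d)$ is constant in $c$, and it is zero by centering. Hence $\delta G=G^\circ A$ for some matrix $A$.

For any $d$, the column $Y(\cdot,d)=G^\circ(Af^\circ(d)+\delta f(d))$ is now linear in $c$. It takes the same value at a token of $\mathcal C_d$ and at all $m$ neighbours of that token, so it is zero. Hence $\delta F=-F^\circ A^T$.

The matrix $\Gamma=G^{\circ T}G^\circ=F^{\circ T}F^\circ$ is diagonal and positive definite. Symmetry of $\theta^{\circ T}\delta=\Gamma(A-A^T)$ forces $A=A^T$. Then $0=B=2(A\Gamma+\Gamma A)$ forces $A=0$. ∎

### C.2 A potential near the box

Write $\rho=\|\theta\|$ and
$$\Psi=\rho^2/\omega+\log L.$$
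Let $\mathcal N$ be the set where $D\le\varepsilon\rho$, $\rho\ge1/\varepsilon$, $L\le\varepsilon$ and $\|G^TG-F^TF\|\le1$.

**Lemma 13.** There are $\varepsilon,\gamma\in(0,1)$ and $\bar\Psi>0$ such that, on $\mathcal N$:

(a) $\rho D\lesssim1+\Psi_+$;

(b) $\|\nabla L\|\ge\rho L/\omega$;

(c) $\|\nabla L\|\ge(2+\gamma)\rho L/\omega$ whenever $\Psi\ge\bar\Psi$.

*Proof.* Implied constants are independent of the small number $\varepsilon$. Rotate $\theta$ so that the distance $D$ is attained at $r\theta^\circ$, and put $\delta=\theta-r\theta^\circ$. Optimality of the scale and rotation gives the hypotheses of Lemma 12. Moreover $\rho^2=r^2\omega+D^2$, and
$$Z:=GF^T=r^2Z^\circ+rY+\delta G\,\delta F^T.$$

Let $u=[Z]$ and $U=\max_{\rm supported}|u|$. Then $\hat p(c|d)=q_d(c)e^{u(c,d)}/M_d$ and $L=\sum_d\pi(d)\log M_d$, where
$$M_d=1+\sum_{c\in\mathcal C_d}q_d(c)(e^u-1-u)+\sum_{c\notin\mathcal C_d}q_d(c)e^u.\tag{C.1}$$
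Every term of the two sums is nonnegative, hence $O(L)$. Writing "off" for unsupported pairs, we obtain
$$U^2=O(L),\qquad R=-\pi(d)q_d(c)\,u+O(L)\ \text{ on supported pairs},\tag{C.2}$$
$$-R\asymp e^u=O(L)\ \text{ on off pairs},\qquad\sum_{\rm off}(-R)=L+O(U^2+L^2).\tag{C.3}$$

**Proof of (a).** On supported pairs, $r|[Y]|\le U+O(D^2)$. On adjacent pairs, (C.3) gives
$$r[Y]\le u+r^2+O(D^2)\le\Psi+O(1+D^2).$$
Also $r\|B\|\le1+D^2$. Lemma 12 yields $\rho D\lesssim1+\Psi_++D^2$, and the term $D^2\le\varepsilon\rho D$ can be absorbed.

For (b) and (c) we may assume $\|\nabla L\|\le3\rho L/\omega$.

**The supported logits satisfy $U=O(L)$.** We first construct $\tilde\theta$, at distance $O(U/\rho)$ from $\theta$, whose logits $\tilde Z$ are constant on every $\mathcal C_d$. Write $z(d)=Z(c,d)-u(c,d)$, which does not depend on $c$. Let $\tilde g(c)$ solve the $m$ equations
$$f(c_i\mathbf 1_i)^T\tilde g(c)=z(c_i\mathbf 1_i),\qquad i\le m.$$
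The coefficient matrix is $r(\operatorname{diag}(b_ic_i)+O(\varepsilon))$, and $g(c)$ solves the system up to errors of at most $U$. So $\tilde g(c)-g(c)=O(U/\rho)$.

For a context $d$, the differences of $\tilde g$ over $\mathcal C_d$ lie in
$$W_d=\{f(d_i\mathbf 1_i):i\in S(d)\}^\perp.$$
This space has dimension $m-|S(d)|$, because $n=m$. Fix $c\in\mathcal C_d$. The edges
$$\tilde g(c)-\tilde g(c^{(l)})=r\big(2a_lc_l\mathbf 1_l+O(\varepsilon)\big),\qquad l\notin S(d),$$
form a uniformly well-conditioned basis of $W_d$. Their inner products with $f(d)$ are $O(U)$. So the projection of $f(d)$ onto $W_d$ is $O(U/\rho)$, and subtracting it defines $\tilde f(d)$.

Now $\tilde Z-Z=O(U)$. The derivative of $Z$ in the direction $\tilde\theta-\theta$ is $\tilde Z-Z+O(U^2)$. By (C.2) and (C.3),
$$-\langle\nabla L,\tilde\theta-\theta\rangle=\sum_{\rm supported}\pi(d)q_d(c)\,u^2+O(LU).$$
Thus $U^2\lesssim\|\nabla L\|U/\rho+LU\lesssim LU$. Consequently,
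$$U=O(L),\qquad R=O(L),\qquad\sum_{\rm off}(-R)=(1+O(\varepsilon))L.$$

**The radial component.** We have $\langle R,Z^\circ\rangle=\langle R,[Z^\circ]\rangle\ge\sum_{\rm off}(-R)$. Therefore
$$-\Big\langle\nabla L,\frac{\theta^\circ}{\sqrt\omega}\Big\rangle=\frac{2r\langle R,Z^\circ\rangle+\langle R,Y\rangle}{\sqrt\omega}\ge(2-O(\varepsilon))\frac{\rho L}\omega.\tag{C.4}$$
This proves (b).

**The transverse component.** The derivative of $Z$ in the direction $\delta$ is $Z-r^2Z^\circ+\delta G\,\delta F^T$. Hence
$$\langle\nabla L,\delta\rangle\ge\sum_{\rm off}(-R)(u+r^2)-O(L^2+LD^2).$$
On off pairs put $\lambda=-R/L$. Then $\sum\lambda=1+O(\varepsilon)$ and $u=\log L+\log\lambda+O(1)$. Also $\lambda\log\lambda\ge-1$ and $\log L+r^2=\Psi-D^2/\omega$. For $\Psi\ge0$ it follows that
$$\langle\nabla L,\delta\rangle\ge L\big(\Psi/2-O(1+D^2)\big).$$

Take $\bar\Psi$ large and suppose $\Psi\ge\bar\Psi$. By (a), $\rho D\lesssim\Psi$ and $D^2=O(\varepsilon\Psi)$. So $\langle\nabla L,\delta\rangle\ge L\Psi/4$. In particular $\delta\ne0$, and $\langle\nabla L,\delta/D\rangle\gtrsim\rho L$. Since $\delta\perp\theta^\circ$, adding the square of this component to the square of (C.4) proves (c) for small $\varepsilon$. ∎

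### C.3 The iterates

Each step of (2.1) has length at most $\eta\le1$, since $\|\nabla L\|\le2\rho$. The Hessian bound gives
$$L_{k+1}\le L_k-(1-O(\eta))\,\eta_k\|\nabla L_k\|^2.\tag{C.5}$$
A step changes $G^TG-F^TF$ by at most $\eta_k^2\|\nabla L_k\|^2$. These changes sum to at most $2\eta L_0<\frac12$, so $\|G_k^TG_k-F_k^TF_k\|\le1$ for all $k$.

Since $|u|\le\rho^2$, formula (C.1) gives $L\gtrsim e^{-\rho^2}$ at every point. For small $\varepsilon_*$, therefore,
$$\rho_k^2\ge\log(1/L_k)-O(1)\ge\tfrac12\log(1/L_0).\tag{C.6}$$

Using (C.5) and $L_k\le1$,
$$\Psi_{k+1}-\Psi_k\le\eta_k\|\nabla L_k\|\Big(\frac{2\rho_k}\omega-(1-O(\eta))\frac{\|\nabla L_k\|}{L_k}\Big).$$
For small $\eta_*$, the right side is always at most one. By Lemma 13(c), it is negative when $\theta_k\in\mathcal N$ and $\Psi_k\ge\bar\Psi$.

Put $\Psi^*=\max\big(\varepsilon_*\log(1/L_0),\ \bar\Psi+1\big)$. We show by induction that $\theta_k\in\mathcal N$ and $\Psi_k\le\Psi^*$. For $k=0$ this follows from (3.2) and (C.6). If it holds at step $k$, the preceding paragraph gives $\Psi_{k+1}\le\Psi^*$. By Lemma 13(a) and (C.6),
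$$\frac{D_k}{\rho_k}\lesssim\frac{1+\Psi^*}{\rho_k^2}\lesssim\varepsilon_*+\frac1{\log(1/\varepsilon_*)}.$$
For small $\varepsilon_*$ this is at most $\varepsilon/2$. A step changes $D$ and $\rho$ by at most one, and $\rho_k$ is large by (C.6). Hence $\theta_{k+1}\in\mathcal N$, completing the induction.

Lemma 13(b) and (C.5) now give $L_k-L_{k+1}\gtrsim\eta L_k^2$, so $L_k=O(1/k)$. By (C.6), $\rho_k^2\gtrsim\log k$. By Lemma 13(a), $D_k=O(1/\rho_k)$. This is (3.1).

Finally, (C.1) gives $L(r\theta^\circ)\asymp e^{-r^2}$. So the strict inequalities (3.2) hold at $r\theta^\circ$ for all large $r$. ∎

## D Linearity from the full objective: Proof of Theorem 5

Consider the gradient flow at time $t=2s_m\Lambda$. By Proposition 11 and Lemma 9(b), there is an orthogonal matrix $V$, with rows $e_i^T$, such that
$$\theta(t)=\theta^m(t)+O(\alpha^\kappa)=\sqrt{\log\Lambda}\,\big(\theta^\circ V+o(1)\big).$$
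The product formula for $\hat p$ gives
$$L(\theta^m(t))=\sum_S\mu(S)\sum_{i\in S}\log(1+e^{-z_{i,S}})=\Lambda^{-1+o(1)},$$
and $L(\theta(t))$ differs from this by $\tilde O(\alpha^\kappa)$.

At $\theta(t)$ we therefore have $L\to0$, $D/\|\theta\|\to0$ and $\|\theta\|^2/\omega\sim\log(1/L)$ as $\alpha\to0$. The flow conserves $G^TG-F^TF$, which is $O(\alpha^2)$. Thus $\theta(t)$ satisfies (3.2) for every sufficiently small $\alpha$.

Fix such an $\alpha$. The iteration (2.1) is Euler's method with step $\eta$ for the smooth vector field $-\nabla L/(1+\|\theta\|^2)$. This field has the same orbits as gradient flow, and it reaches $\theta(t)$ in finite time. Euler's method converges on finite time intervals, and the conditions (3.2) are open. So for every sufficiently small $\eta$, some iterate satisfies (3.2).

Theorem 4, applied from that iterate, gives convergence to the box. By (3.1), any two steering vectors of the same concept make an angle $O(1/\log k)$, so their cosine is $1-O(1/\log^2k)$. ∎
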